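\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Recursive Experts by a Single Induction: A Short Proof of Optimal Regret in Dynamic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning system that competes with the best fixed belief can be turned into one that competes with a changing belief. The Recursive Experts algorithm of Gokcesu and Gokcesu does this with logarithmic computational overhead. It converts a static regret of $O(T^{1-\alpha})$, where $0<\alpha\leq 1/2$, into a regret of $O(C^{\alpha}T^{1-\alpha})$ against any competitor with $C$ segments, without knowing $C$. Existing analyses unroll the recursion, cut the segments into dyadic pieces and sum the costs over all scales. We show that these steps can be dropped. Once a square-root term is added to the regret and segments are counted by their starting rounds, the desired bound is its own induction hypothesis. The proof applies to the original algorithm and to every horizon, and its constant is explicit and independent of $\alpha$.
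\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}
In sequential learning \cite{cesa}, a learner repeatedly commits to a belief and then pays a loss. Suppose that a base algorithm has regret $O(T^{1-\alpha})$ against any fixed belief, but the best belief differs between $C$ time segments. An oracle that restarts the base algorithm on each segment has regret $O(C^{\alpha}T^{1-\alpha})$. The main theorem of Gokcesu and Gokcesu \cite[Theorem~3]{recursive} says that their Recursive Experts algorithm matches this rate with no information about the segments, using $O(\log T)$ copies of the base algorithm at a time.

The algorithm is easy to describe: it mixes one run of the base algorithm with two consecutive half-length runs of itself. Our aim is a proof of the theorem that looks at only one such step.

\subsection{General Techniques}
Recursive mixing over a binary tree goes back to context tree weighting \cite{ctw}. Partition tree weighting \cite{ptw} applies it to the time axis under the logarithmic loss, and dyadic restarts also underlie strongly adaptive learning \cite{daniely}. For bounded losses, we know of two ways to analyze the recursive mixture without losing a logarithmic factor.

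\subsubsection{Counting by Levels}
The proof in \cite[Section~V]{recursive} consists of five lemmas and a corollary. To bound the cost of mixing, it counts the relevant calls at each depth, and sums one geometric series above depth $\log_2 C$ and another below it. To bound the cost of the base algorithm, it determines how a segment breaks into dyadic pieces and sums a third series.

\subsubsection{Charging to Leaves}
Pasteris, Hicks, Mavroudis and Herbster \cite{reset} study essentially the same recursion, named RESET, for convex losses and $\alpha=1/2$. They prove the finer bound $O(\sum_c\sqrt{t_c})$, where the $t_c$ are the segment lengths. They prune the tree at the maximal intervals on which the competitor is constant. An induction carrying a sum over leaves and depths then charges the mixing costs to the leaves, and a separate lemma sums over the leaves in each segment \cite[Lemmas~4.5--4.7]{reset}. This is the closest earlier argument to ours. Yang et al.\ \cite{ireset} extend the segment tree approach to strongly convex and exp-concave losses.

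\subsection{Going From the Whole Tree to One Step}
Two things obstruct a direct induction on the horizon. Each halving adds a mixing cost to the regret, and it may also cut a segment in two and so increase $C$. We remove the first obstacle by adding a multiple of $\sqrt{n}$ to the regret of each call of length $n$, which makes it subadditive. We remove the second by counting the segments that \emph{start} in a call, which is additive. If both halves contain a start, concavity closes the induction. If only one does, its bound has shrunk by a factor of at least $\sqrt{2}$, and the saving pays for the other half. We need no level counts, pruned tree, dyadic decomposition of a segment or geometric series.

The algorithm and the theorem are due to \cite{recursive}, and the comparison of a call with its two experts is common to \cite{recursive,reset}. Strengthening an induction by a lower-order term is a textbook device \cite[Chapter~4]{clrs}; here it does the job of the charging in \cite{reset}. A dummy change at the start of the game also appears in \cite{mixable}. Our contribution is the observation that, with these adjustments, the final bound is itself inductive. The only outside result that the proof uses is Hoeffding's lemma.

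\subsection{Organization}
\subsubsection{Preliminaries}
Section~\ref{sec:prelim} fixes the setting.
\subsubsection{Optimal Regret}
Section~\ref{sec:main} recalls the algorithm and contains the whole proof of the main theorem.
\subsubsection{Segment-wise Regret}
Section~\ref{sec:segment} is a supplement, which shows that the same induction also gives the finer type of bound in \cite{reset}.
\subsubsection{Conclusion}
Section~\ref{sec:conc} summarizes the argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamic Problem}
In each round $t=1,\ldots,T$, the learner picks a belief $x_t$ from a set $\mathcal{X}$ and pays $l_t(x_t)$. The loss functions form an arbitrary fixed sequence with values in an interval of length $B$. No convexity is assumed.

A competitor partitions $\{1,\ldots,T\}$ into consecutive nonempty segments $S_1,\ldots,S_C$ of lengths $t_1,\ldots,t_C$, and plays beliefs $u_1,\ldots,u_T$ that are constant on each segment. The learner knows nothing about the competitor. As in \cite{recursive}, we bound the expected regret
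\begin{align}
R_T\triangleq\E\sum_{t=1}^{T}\bigl(l_t(x_t)-l_t(u_t)\bigr).
\end{align}

\subsection{Base Algorithm}
We may run several copies of a base algorithm, each of which receives the feedback for its own beliefs. Its static guarantee is that of \cite[Assumption~1]{recursive}.

\begin{assumption}\label{ass:base}
There are $K\geq0$ and $0<\alpha\leq1/2$ such that a fresh copy of the base algorithm, run on any $m$ consecutive rounds, has expected regret at most $Km^{1-\alpha}$ on those rounds against every fixed belief.
\end{assumption}

Throughout, we write
\begin{align}
\beta\triangleq1-\alpha,\qquad H\triangleq\ln2+\frac{B^2}{8},\qquad D\triangleq K+4H.
\end{align}
Thus $1/2\leq\beta<1$, and $D\leq K+4$ for losses in $[0,1]$.

\section{A Single-Induction Proof of Optimal Regret}\label{sec:main}

\subsection{The Recursive Experts}
\begin{algorithm}[!t]
\caption{Recursive Experts \cite[Alg.~6]{recursive}: a call of length $n$}\label{alg:rec}
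\begin{algorithmic}[1]
\IF{$n=1$}
\STATE Follow a fresh base algorithm and report its loss
\ELSE
\STATE Expert $0$ is a fresh base algorithm
\STATE Expert $1$ is two successive calls of length $n/2$
\STATE Start from equal probabilities and let $\eta=1/\sqrt{n}$
\FOR{each round $t$ of the call}
\STATE Follow expert $i\in\{0,1\}$ with probability $p_{i,t}$
\STATE Let $a_{0,t}$ be the loss of expert $0$
\STATE Let $a_{1,t}$ be the loss reported by expert $1$
\STATE Report $\bar l_t=p_{0,t}a_{0,t}+p_{1,t}a_{1,t}$
\STATE Set $p_{i,t+1}\propto p_{i,t}e^{-\eta a_{i,t}}$
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:rec} defines a call whose length is a power of two. For a horizon $T$, the learner makes one call of length $T^+\triangleq2^{\lceil\log_2T\rceil}<2T$ and stops after round $T$. The random draws do not affect any update. Hence the report $\bar l_t$ of a call is its expected loss given the beliefs of the base copies, and it lies in the same interval as the losses.

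\subsection{Performance Analysis}

\subsubsection{Mixture Redundancy}
We first recall the standard bound for exponential weights \cite[Theorem~2.2]{cesa}, with its proof for completeness.

\begin{lemma}\label{lem:hedge}
For a call of length $n\geq2$ and each $i\in\{0,1\}$,
\begin{align*}
\sum_t\bar l_t\leq\sum_t a_{i,t}+H\sqrt{n},
\end{align*}
where the sums run over the rounds $t\leq T$ of the call.
\begin{proof}
Hoeffding's lemma \cite{hoeffding} states that $\E e^{-\eta Z}\leq e^{-\eta\E Z+\eta^2B^2/8}$ if $Z$ takes values in an interval of length $B$. The normalizers of the update telescope, so
\begin{align*}
\tfrac12e^{-\eta\sum_ta_{i,t}}
&\leq\prod_t\bigl(p_{0,t}e^{-\eta a_{0,t}}+p_{1,t}e^{-\eta a_{1,t}}\bigr)\\
&\leq e^{-\eta\sum_t\bar l_t+n\eta^2B^2/8}.
\end{align*}
Take logarithms and substitute $\eta=1/\sqrt n$.
\end{proof}
\end{lemma}

\subsubsection{Recursive Regret}
Fix a competitor, and identify each call with its interval $I\subseteq\{1,\ldots,T^+\}$ of rounds. Let $R(I)$ be the expected regret of the call against the competitor on the rounds $t\leq T$ of $I$. Define
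\begin{align}
\Phi(I)&\triangleq R(I)+3H\sqrt{|I|},\\
k(I)&\triangleq\text{the number of segments that start in }I.
\end{align}

\begin{lemma}\label{lem:local}
If $|I|=1$ or $k(I)=0$, then
\begin{align}
\Phi(I)\leq D|I|^{\beta}.\label{eq:stay}
\end{align}
If $|I|\geq2$ and $I_1,I_2$ are the halves of $I$, then
\begin{align}
\Phi(I)\leq\Phi(I_1)+\Phi(I_2).\label{eq:split}
\end{align}
\begin{proof}
Let $n=|I|$. In the first case, the competitor is constant on the played rounds of $I$. Assumption~\ref{ass:base}, together with Lemma~\ref{lem:hedge} for $i=0$ when $n\geq2$, gives $\Phi(I)\leq Kn^{\beta}+4H\sqrt n\leq Dn^{\beta}$.

In the second case, Lemma~\ref{lem:hedge} for $i=1$ gives
\begin{align*}
\Phi(I)\leq R(I_1)+R(I_2)+4H\sqrt n,
\end{align*}
and $4H\sqrt n\leq2\cdot3H\sqrt{n/2}$ because $4\leq3\sqrt2$.
\end{proof}
\end{lemma}

\subsubsection{Total Regret}
We can now prove the main theorem of \cite{recursive}, with an explicit constant.

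\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:base}, for every horizon $T$ and every competitor with $C$ segments, the Recursive Experts satisfy
\begin{align*}
R_T\leq6D\,C^{\alpha}T^{1-\alpha}.
\end{align*}
Each round uses $1+\lceil\log_2T\rceil$ copies of the base algorithm and a constant amount of further work per copy.
\begin{proof}
We show by induction on $n=|I|$ that every call with $k=k(I)\geq1$ satisfies
\begin{align}
\Phi(I)\leq3Dk^{\alpha}n^{\beta}.\label{eq:claim}
\end{align}
For $n=1$, this follows from \eqref{eq:stay}. For $n\geq2$, the halves of $I$ contain $k_1$ and $k_2$ starts, where $k_1+k_2=k$.

If $k_1,k_2\geq1$, we use \eqref{eq:split} and apply \eqref{eq:claim} to both halves. Since $k_1^\alpha+k_2^\alpha\leq2(k/2)^\alpha$ by concavity,
\begin{align*}
\Phi(I)\leq3D(k_1^{\alpha}+k_2^{\alpha})(n/2)^{\beta}\leq3Dk^{\alpha}n^{\beta}.
\end{align*}

Otherwise, one half contains all $k$ starts. We use \eqref{eq:split}, and apply \eqref{eq:claim} to that half and \eqref{eq:stay} to the other. Since $k\geq1$ and $\beta\geq1/2$,
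\begin{align*}
\Phi(I)\leq D(3k^{\alpha}+1)(n/2)^{\beta}\leq\tfrac{4}{\sqrt2}Dk^{\alpha}n^{\beta}\leq3Dk^{\alpha}n^{\beta}.
\end{align*}

This proves \eqref{eq:claim}. The top call has $k=C$, $n<2T$ and $R_T\leq\Phi(I)$, which gives the regret bound. The complexity statement holds because exactly one call of each length $1,2,4,\ldots,T^+$ is active in any round.
\end{proof}
\end{theorem}

\begin{remark}
The proof never applies \eqref{eq:stay} to a call of length at least $2$ that contains round $1$. Such calls may therefore always follow expert $1$, which preserves \eqref{eq:split}. The learner then makes successive calls of lengths $1,1,2,4,\ldots$, so the doubling trick for an unknown horizon obeys the same bound with the same constant.
\end{remark}

\section{A Segment-wise Bound by the Same Induction}\label{sec:segment}
The bound in \cite{reset} improves on $\sqrt{CT}$ when the segment lengths are uneven. To obtain it, and its analogue for every $\alpha$, we weight each start by the lengths of the two segments that meet there.

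\begin{theorem}\label{thm:segment}
Under Assumption~\ref{ass:base}, if $T$ is a power of two, the Recursive Experts satisfy
\begin{align*}
R_T\leq6D\sum_{c=1}^{C}t_c^{1-\alpha}.
\end{align*}
For any other $T$, the bound holds with $12$ in place of $6$.
\begin{proof}
First let $T=T^+$. With $S_0=\emptyset$, define
\begin{align*}
W(I)\triangleq\sum_{c:\,S_c\text{ starts in }I}\bigl(|S_{c-1}\cap I|^{\beta}+|S_c\cap I|^{\beta}\bigr).
\end{align*}
We show by induction that $\Phi(I)\leq3DW(I)$ whenever $k(I)\geq1$. If $|I|=1$, then $W(I)=1$ and \eqref{eq:stay} applies. If both halves contain a start, then $W(I_1)+W(I_2)\leq W(I)$ and \eqref{eq:split} completes the step.

Suppose that only one half $J$ contains a start, and let $m=|J|$. If the other half follows $J$, it lies in the last segment that starts in $J$. If it precedes $J$, it lies in the predecessor of the first segment that starts in $J$. In passing from $W(J)$ to $W(I)$, one term therefore grows from $a^{\beta}$ to $(a+m)^{\beta}$ for some $0\leq a\leq m$, and no term decreases. By concavity,
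\begin{align*}
W(I)-W(J)\geq(2m)^{\beta}-m^{\beta}\geq m^{\beta}/3.
\end{align*}
Hence \eqref{eq:split} and \eqref{eq:stay} give $\Phi(I)\leq3DW(J)+Dm^{\beta}\leq3DW(I)$. The top call has $W(I)\leq2\sum_ct_c^{\beta}$, which proves the first statement.

If $T<T^+$, we count the unplayed rounds as one more segment. Lemma~\ref{lem:local} remains valid, and the sum over the segments at most doubles, since $(T^+-T)^{\beta}\leq T^{\beta}\leq\sum_{c=1}^Ct_c^{\beta}$.
\end{proof}
\end{theorem}

\begin{remark}
The mixing rule enters only through Lemma~\ref{lem:hedge}. For convex losses in $[0,1]$ and $T$ a power of two, each length-$n$ call of RESET has loss at most $\sqrt{2n\ln2}$ above that of either of its experts \cite[Lemma~4.4]{reset}. Taking $H=\sqrt{2\ln2}$ and $\alpha=1/2$ thus recovers \cite[Theorem~2.2]{reset}, with larger numerical constants.
\end{remark}

\section{Conclusion}\label{sec:conc}
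We have proved that the Recursive Experts attain $O(C^{\alpha}T^{1-\alpha})$ regret with logarithmic overhead, for all $0<\alpha\leq1/2$, all horizons and all bounded losses. After a square-root shift, the regret is subadditive under halving, while the number of segment starts is additive. Beyond the standard two-expert bound, the theorem then needs one induction, whose two cases are concavity and the inequality $4\leq3\sqrt2$.

\end{document}
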